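# Two Spare Doses: A Sharp Set-Size Threshold for Weak-Null Inference in Matched Studies with Random Dose–Response Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In matched studies with treatment doses, the intervals of Zhang and Heng (2024) for sample average effects need no outcome model, but they widen when effects vary between matched sets. We determine when this widening can be avoided. We consider sets of a common size $n$ with distinct doses, and estimands that are linear in the potential outcomes. Intervals must be asymptotically valid for all finite populations satisfying moment and nondegeneracy bounds. Their length is evaluated when each set has a random dose–response curve of scale $\tau$ from a regular $d$-parameter family, observed with subject-level noise of scale $\sigma$. If $n\le d+1$, the smallest attainable length has order $\tau+\sigma$. If $n\ge d+2$, it has order $\sigma$, and an explicit interval built from the curve family attains this order. The threshold is the same for randomization inference, with length scaled by the square root of the number of sets, and for Rosenbaum's sensitivity analysis at every fixed $\Gamma>1$. For normal outcomes and $\Gamma=1$, we find the exact optimal length. In balanced linear designs with enough heterogeneity, it is attained by dividing the within-set residual sum of squares by $n-d-1$ instead of $n-d$.

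## 1 Introduction: Background and Our Main Contributions

Matching with a continuous treatment produces sets in which each dose is received by exactly one subject. Zhang and Heng (2024) defined analogs of the sample average treatment effect for such designs and gave model-free confidence intervals and sensitivity analyses for them. Their procedures reduce each matched set to one number, its effect estimate. They therefore treat real differences between the effects of different sets as if these were randomization error or hidden bias.

The same holds for the variance estimators of Imai (2008), Fogarty (2018) and Bai et al. (2025, 2026), which remove only heterogeneity that is predictable from design information. The sharp variance estimator of Aronow et al. (2014), extended to strata by Yu et al. (2024), needs replicated treatments. It is thus unclear whether unexplained heterogeneity is an unavoidable cost when no dose is replicated.

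If an outcome model is trusted, the answer is classical. When each set has its own $d$-parameter linear model, one residual degree of freedom separates noise from heterogeneity (see, e.g., Arellano and Bonhomme, 2012). We show that model-free inference needs two. Our contributions are as follows, and Table 1 summarizes the first two.

- Under the regularity conditions of Section 3, if $n\le d+1$, no valid interval can escape the heterogeneity, even when the data fit the model exactly. The Zhang–Heng dependence on $\tau$ then cannot be improved in order (**Contribution 1**).
- Under the same conditions, if $n\ge d+2$, a leave-two-out interval has length of the optimal order $\sigma$. It remains valid if the curve family is wrong. Its advantage over the Zhang–Heng intervals is unbounded as $\tau/\sigma\to\infty$ (**Contribution 2**).
- For normal outcomes without hidden bias, the optimal length among all valid intervals is given by an $n\times n$ semidefinite program. We solve this program for balanced linear designs (**Contribution 3**).

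**Table 1.** Order of the limiting length under Condition 1, for any fixed $\Gamma\ge1$.

| | $n\le d+1$ | $n\ge d+2$ |
|---|---|---|
| Zhang–Heng intervals | at least $\tau$ | at least $\tau$ |
| Best valid interval | $\tau+\sigma$ | $\sigma$ |

Several of our tools have precedents. Harshaw et al. (2026) optimize quadratic variance bounds for general designs, and the minimization in Theorem 2 is an instance of their approach. What is new there is that no interval of any form does better under normality, together with the explicit solutions. The dual maximization resembles minimum trace factor analysis (Shapiro, 1982). Leave-out residuals are used for model-based variance estimation by Kline et al. (2020), and the diagonal-matching step in Corollary 1(b) goes back to Hartley et al. (1969). Lemma 3 is a tool for which we claim no novelty. It combines the compatible-population idea of Aronow et al. (2014) with standard contiguity arguments (van der Vaart, 1998; see also Zhang, 2005).

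## 2 Review

### 2.1 Randomization Inference and Sensitivity Analysis for Weak Nulls with Treatment Doses

There are $I$ matched sets of $n\ge2$ subjects. The ordered doses $\mathbf z_i$ of set $i$ lie in a compact set $\mathcal D$ of strictly increasing vectors. The *table* $\mathbf r_i$ has entry $r_{ij}^{(k)}$ in row $j$ and column $k$, the outcome of subject $j$ under the $k$th dose. Subject $\pi_i(k)$ receives the $k$th dose, and we observe $Y_{ik}=r^{(k)}_{i\pi_i(k)}$. The data from set $i$ are $O_i=(\mathbf z_i,\mathbf Y_i,\pi_i)$.

In the model of Rosenbaum (1989) with $\Gamma=e^\gamma\ge1$, assignments are independent across sets, and

$$P(\pi_i=\pi)\propto\exp\Big(\gamma\sum_k z_{ik}u_{i\pi(k)}\Big),\qquad \mathbf u_i\in[0,1]^n. \tag{1}$$

Fix a continuous weight function $\mathbf w:\mathcal D\to\mathbb R^n$, whose argument we usually suppress. With $\bar{\mathbf r}_i$ the mean row of $\mathbf r_i$, the estimand and its estimator are

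$$\theta=\frac1I\sum_i\theta_i,\quad \theta_i=\mathbf w^T\bar{\mathbf r}_i,\qquad \bar V=\frac1I\sum_iV_i,\quad V_i=\mathbf w^T\mathbf Y_i .$$

This covers the average slope of Zhang and Heng. It also covers their threshold-based contrasts when the doses stay away from the threshold.

Let $A_i$ be the covariance matrix of the rows of $\mathbf r_i$, with divisor $n$. Define

$$\mathcal L(A)=\frac{n\,\mathrm{diag}(A)-A}{n-1}.$$

Under uniform assignment, $(\pi_i(k),\pi_i(l))$ is a uniform ordered pair of distinct subjects for $k\ne l$. Hence, as in Hoeffding (1951),

$$E\mathbf Y_i=\bar{\mathbf r}_i,\qquad \mathrm{Cov}(\mathbf Y_i)=\mathcal L(A_i),\qquad v_i:=\mathrm{Var}(V_i)=\mathbf w^T\mathcal L(A_i)\mathbf w. \tag{2}$$

Fix $\alpha\in(0,1/2)$ and put $q=\Phi^{-1}(1-\alpha/2)$. At $\Gamma=1$, the Zhang–Heng interval is $\bar V\pm qS(Q)$. Here $S^2(Q)=I^{-2}\sum_{i,i'}R_{ii'}V_iV_{i'}$, where $R$ is a correlation matrix determined by a design matrix $Q$.

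At $\Gamma>1$, both of their tests of $\theta=\theta_0$ studentize the average of

$$\omega(\mathbf z_i)\{\pm(V_i-\theta_0)-\kappa(\mathbf z_i)|V_i-\theta_0|\}. \tag{3}$$

The functions $\omega$ and $\kappa$ are continuous and positive on $\mathcal D$, and the sign selects the tail.

### 2.2 Valid Intervals and Their Limiting Length

A sequence of intervals $C_I$ is **valid at $\Gamma$** if, for every $K$,

$$\liminf_{I\to\infty}\ \inf P(\theta\in C_I)\ge1-\alpha .$$

The inner infimum runs over all doses in $\mathcal D$, all confounders in (1), and all tables with

$$I^{-1}\sum_i\|\mathbf r_i\|^4\le K,\qquad I^{-1}\sum_iv_i\ge1/K. \tag{4}$$

No outcome model enters this requirement.

As in the theory of design sensitivity (Rosenbaum, 2004), we evaluate length in a favorable situation. The pairs $(\mathbf z_i,\mathbf Y_i)$ are i.i.d. from a law $P$, and the $\pi_i$ are independent and uniform, independently of these pairs.

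Put $a_I=\sqrt I$ if $\Gamma=1$, and $a_I=1$ if $\Gamma>1$. The **limiting length** of $C_I$ is the infimum of all $\ell$ such that $P(a_I|C_I|\le\ell)\to1$. Let $\ell^*_\Gamma(P)$ be the infimum of the limiting length over all sequences valid at $\Gamma$. Lower bounds on $\ell^*_\Gamma(P)$ thus apply even to procedures tailored to $P$.

## 3 A Sharp Threshold for the Size of Matched Sets with Treatment Doses

### 3.1 Random Dose–Response Curves

For $\tau>0$ and $\sigma\ge0$, let $P_{\tau,\sigma}$ be the observed law when doses are assigned uniformly and

$$r_{ij}^{(k)}=\tau\,m(z_{ik};\beta_i)+\sigma\epsilon_{ij}^{(k)} . \tag{5}$$

The doses $\mathbf z_i$, the parameters $\beta_i\in\mathbb R^d$ and the subjects' error vectors $\boldsymbol\epsilon_{ij}$ are mutually independent, and each family is identically distributed. Every error has mean zero, variance one and a finite fourth moment. The errors of one subject may be dependent across doses.

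Write $\mathbf m=\mathbf m(\mathbf z,\beta)=(m(z_k;\beta))_{k\le n}$. Let $\mathbf m_S$ denote a subvector, and let $\dot{\mathbf m}$ be the Jacobian in $\beta$. Then $\mathbf Y=\tau\mathbf m+\sigma\mathbf e$, where $\mathbf e$ has independent coordinates and is independent of $(\mathbf z,\beta)$.

**Condition 1.**

1. The parameter $\beta$ has a continuous positive density on an open set $\mathcal B$, and $E\|\beta\|^4<\infty$. The function $m$ is continuously differentiable in $(z,\beta)$, and Lipschitz in $\beta$ uniformly over the doses.
2. If $n\le d$, then $\dot{\mathbf m}$ has rank $n$ everywhere. If $n>d$, then for some $L$,
$$\|\beta-\beta'\|\le L\|\mathbf m_S(\mathbf z,\beta)-\mathbf m_S(\mathbf z,\beta')\|$$
for all $\mathbf z\in\mathcal D$, all $\beta,\beta'\in\mathcal B$ and all $S$ of size $d$.
3. For some $\mathbf z_0$ in the support of $\mathbf z$ and some $\beta_0\in\mathcal B$, we have $\mathbf w(\mathbf z_0)^T\dot{\mathbf m}(\mathbf z_0,\beta_0)\ne0$.

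Part 2 says that any $d$ doses determine the curve. It holds for polynomials of degree $d-1$, by the Vandermonde determinant and compactness of $\mathcal D$. The family need not be linear in $\beta$. Part 3 says that the effect of interest really varies between sets.

**Theorem 1.** *Assume Condition 1 and fix $\Gamma\ge1$. There are constants $0<c\le C<\infty$, not depending on $\tau$ or $\sigma$, such that*

$$c(\tau+\sigma)\le\ell^*_\Gamma(P_{\tau,\sigma})\le C(\tau+\sigma)\qquad\text{if } n\le d+1,$$

$$c\,\sigma\le\ell^*_\Gamma(P_{\tau,\sigma})\le C\sigma\qquad\text{if } n\ge d+2 .$$

*The second upper bound is attained by an interval that uses the family $\{\tau m(\cdot;\beta)\}$, but not $\sigma$ or the laws of $\beta$ and the errors.*

The existing procedures do not benefit from crossing the threshold.

**Proposition 1.** *Assume Condition 1 and fix $\Gamma\ge1$. For every $n$ there is $c>0$, not depending on $\tau$ or $\sigma$, such that the following hold under $P_{\tau,\sigma}$.*

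*(a) If $\Gamma=1$, then $I\,ES^2(Q)\ge c^2\tau^2$ for every $Q$ determined by the doses. For the intercept-only $Q$, the limiting length is at least $c\tau$.*

*(b) If $\Gamma>1$, the interval obtained by inverting either test based on (3) has limiting length at least $c\tau$.*

### 3.2 Why Two Spare Doses Suffice

Let $0\le s\le n-2$. For each $k$, choose a set $S_k$ of $s$ dose indices other than $k$, and a measurable predictor $g_k$. Define

$$\phi_i=\frac{n-s}{n-s-1}\sum_{k=1}^nw_k^2\{Y_{ik}-g_k(\mathbf z_i,\mathbf Y_{i,S_k})\}^2,\qquad\bar\phi=\frac1I\sum_i\phi_i . \tag{6}$$

Each predictor ignores at least two subjects. It therefore cannot tell which of them received dose $k$. Put

$$\Lambda=\exp\{\gamma\max_{\mathcal D}(z_n-z_1)\},\qquad b_\Gamma=\tfrac12(\Lambda-1)\sqrt{(n-1)\Lambda^s}.$$

**Lemma 1.** *For every table, all predictors and every $\mathbf u_i$ in (1),*

$$E\phi_i\ge\Lambda^{-(s+1)}v_i,\qquad |EV_i-\theta_i|\le b_\Gamma\sqrt{E\phi_i}.$$

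**Lemma 2.** *Let $\phi_i=\phi(\mathbf z_i,\mathbf Y_i)$, where $0\le\phi\le C(1+\|\mathbf Y\|^2)$ for some $C$.*

*(a) If $E\phi_i\ge v_i$ for every table under uniform assignment, then $\bar V\pm q(\bar\phi/I)^{1/2}$ is valid at $\Gamma=1$.*

*(b) If $\phi$ has the form (6), then $\bar V\pm(b_\Gamma+I^{-1/4})\bar\phi^{1/2}$ is valid at $\Gamma>1$.*

When $n\ge d+2$, we may take $s=d$ and let $g_k$ interpolate the curve through $d$ other observations. The heterogeneity then drops out of (6).

### 3.3 Why One Spare Dose Does Not

**Example 1 (Collinear data from nonlinear subjects).** Take doses $-1,0,1$ and three subjects with potential outcomes

$$(0,1,0),\qquad(0,1,0),\qquad(2,0,2).$$

The observed vector is $(2,1,0)$, $(0,0,0)$ or $(0,1,2)$, according to the dose given to the third subject. Every assignment yields an exact straight line. The fitted slope is $-1$, $0$ or $1$, while the average slope is $0$.

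Pure randomization error thus looks exactly like a mixture of noiseless lines. With four doses this is impossible: if every assignment yields a straight line, inequality (8) below forces all rows to be equal.

To generalize the example, call a law $G$ of $(\mathbf z,\mathbf r,\mathbf u)$ an **explanation** of $P$ if drawing from $G$ and assigning doses by (1) gives $(\mathbf z,\mathbf Y)\sim P$.

**Lemma 3.** *Suppose $P$ has finite fourth moments.*

*(a) If $G$ explains $P$ with $\mathbf u=0$, then $\ell_1^*(P)\ge2q(E_Gv_1)^{1/2}$.*

*(b) If $G$ and $G'$ explain $P$ at $\Gamma>1$, and $Ev_1>0$ under both, then $\ell^*_\Gamma(P)\ge|E_G\theta_1-E_{G'}\theta_1|$.*

For $\mathbf a,\mathbf b\in\mathbb R^n$, let $\mathbf a^{[k]}$ be $\mathbf a$ with its $k$th coordinate replaced by $b_k$.

**Lemma 4.** *Let $P$ have finite fourth moments. Suppose that a random triple $(\mathbf z',\mathbf a,\mathbf b)$ and a constant $\eta>0$ satisfy the following.*

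*(i) For every $k$, $\eta\,\mathrm{Law}(\mathbf z',\mathbf a^{[k]})\le P$.*

*(ii) With positive probability, the numbers $x_k=w_k(\mathbf z')(b_k-a_k)$ are not all equal.*

*Then $P$ has an explanation $G_0$ with $\mathbf u=0$ and $Ev_1>0$. For each $\Gamma>1$, it also has an explanation $G_1$ with $Ev_1>0$ and $E_{G_1}\theta_1\ne E_{G_0}\theta_1$.*

When $n=d+1$, the curves form a hypersurface in $\mathbb R^n$. We choose $\mathbf a$ off the surface, and obtain $b_k$ by moving onto the surface along the $k$th axis.

## 4 The Exact Optimal Length for Normal Outcomes without Hidden Bias

For a positive definite $\Sigma$, define

$$v^*(\Sigma,\mathbf w)=\max\Big\{\mathbf w^TB\mathbf w:\ B\text{ symmetric},\ B\preceq\Sigma,\ B\preceq\tfrac n{n-1}\mathrm{diag}(B)\Big\}. \tag{7}$$

**Theorem 2.** *Suppose that under $P$, $\mathbf Y\mid\mathbf z\sim N(\boldsymbol\mu(\mathbf z),\Sigma(\mathbf z))$, with $\boldsymbol\mu$ and $\Sigma\succ0$ continuous on $\mathcal D$. Then*

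$$\ell_1^*(P)=2q\,\{Ev^*(\Sigma(\mathbf z),\mathbf w(\mathbf z))\}^{1/2}.$$

*Moreover,*

$$v^*(\Sigma,\mathbf w)=\min\{\mathrm{tr}(W\Sigma):\ W\succeq0,\ \mathcal L(W-\mathbf w\mathbf w^T)\succeq0\}.$$

*For any feasible $W$ and any $\boldsymbol\mu$, the statistic $\phi=(\mathbf Y-\boldsymbol\mu)^TW(\mathbf Y-\boldsymbol\mu)$ satisfies $E\phi_i\ge v_i$ for every table under uniform assignment.*

**Remark 1.** Suppose all sets have the same doses, and the correlation matrix of $\mathbf Y$ has largest eigenvalue at most $n/(n-1)$. Then $B=\Sigma$ is feasible, so the intercept-only Zhang–Heng interval is exactly optimal. The eigenvalue condition always holds for pairs.

Now fix a dose vector and consider a linear family $\mathbf m=X\beta$ with normal coefficients and errors. Let $X$ have rank $d<n$ and hat matrix $H$. Then $\Sigma=\sigma^2\mathrm{Id}+\Theta$, where $\Theta=H\Theta H\succeq0$.

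**Corollary 1.** *In this setting, suppose that $\sigma>0$ and $H\mathbf w=\mathbf w\ne0$.*

*(a) Suppose the design is balanced, meaning that $H_{kk}=d/n$ for all $k$ and all $|w_k|$ are equal. If $\Theta=\lambda\sigma^2H$, then, with $1/0=\infty$,*

$$v^*=\sigma^2\|\mathbf w\|^2\Big[1+\min\Big\{\lambda,\frac1{n-d-1}\Big\}\Big].$$

*If $n\ge d+2$, then for every $\Theta\succeq\sigma^2H/(n-d-1)$,*

$$v^*=\frac{n-d}{n-d-1}\,\sigma^2\|\mathbf w\|^2,$$

*and this value is attained by*

$$\phi=\|\mathbf w\|^2\,\frac{\|(\mathrm{Id}-H)\mathbf Y\|^2}{n-d-1}.$$

*(b) Without assuming balance, let $h$ and $\tilde h$ be the largest leverages of $X$ and of $\mathrm{diag}(\mathbf w)X$. If $\tilde h<1/3$ and $\Theta\succeq\sigma^2H/(n-1)$, then*

$$1+\frac{1-h}{n-1}\le\frac{v^*}{\sigma^2\|\mathbf w\|^2}\le1+\frac1{n(1-2\tilde h)-1}.$$

In part (a), the Zhang–Heng variance with common doses and an intercept-only $Q$ tends to $(1+\lambda)\sigma^2\|\mathbf w\|^2$ after scaling by $I$. It is exactly optimal up to $\lambda=1/(n-d-1)$, and all heterogeneity beyond that point can be removed. The optimal statistic needs no knowledge of $\sigma$ or $\Theta$.

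**Example 2 (Thresholded average effect).** Suppose half of the doses exceed the threshold, and each set has one random level on each side. This design is balanced, with $d=2$. For even $n\ge4$ and enough heterogeneity, the optimal $\phi$ is $4/n$ times the pooled residual sum of squares, divided by $n-3$. Neyman's estimator for truly replicated treatments divides by $n-2$.

**Example 3 (Average slope).** Take equally spaced doses and random straight lines with a nonsingular coefficient covariance, and let $\tau\to\infty$. The ratio $v^*/(\sigma^2\|\mathbf w\|^2)$ diverges for $n\le3$, by Theorems 1 and 2. For $n=4$ it tends to $153/25$, as shown in Appendix A.7. For large $n$ its limit is $1+1/n+O(n^{-2})$, by Corollary 1(b), since $h$ and $\tilde h$ are $O(1/n)$.

## 5 Discussion

Under Condition 1, model-free inference can remove $d$ dimensions of unexplained heterogeneity exactly when sets contain at least $d+2$ subjects. Random straight lines call for sets of four, and random quadratics for sets of five. This gives a reason to prefer larger sets that is invisible to methods using one effect estimate per set.

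Our results are asymptotic in the number of sets and assume a common set size with separated doses. A wrong working family costs length but not validity. The constants in Theorem 1 are not optimized. We have not determined the exact constant for $\Gamma>1$ or for general nonlinear families.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Drop the index $i$, and let $E_0$ refer to uniform assignment. Given the subjects who receive the doses in $S_k$, the predictor is fixed. Moreover, $Y_k$ is uniform over the column-$k$ entries of the other $n-s$ subjects.

These subjects form a simple random sample. The expected variance of their entries, with divisor $n-s$, is $\frac{n-s-1}{n-s}\cdot\frac n{n-1}A_{kk}$. Therefore

$$E_0\phi\ge\frac n{n-1}\sum_kw_k^2A_{kk}\ge v, \tag{8}$$

where the last step uses (2) and $A\succeq0$.

Under (1), exchanging two subjects changes the probability of an assignment by a factor of at most $\Lambda$. Any ordered list of $t$ distinct subjects can be carried to any other by at most $t$ exchanges. So the probabilities of any two such lists receiving $t$ given doses differ by a factor of at most $\Lambda^t$.

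Each term of $\phi$ is nonnegative and involves $s+1$ doses. Hence $E\phi\ge\Lambda^{-(s+1)}E_0\phi$, which proves the first claim.

Taking $t=1$, the numbers $nP(\pi(k)=j)$, $j\le n$, have mean one and lie in $[p,\Lambda p]$ for some $p$. Their variance is at most

$$(\Lambda p-1)(1-p)\le\frac{(\Lambda-1)^2}{4\Lambda}.$$

Two applications of the Cauchy–Schwarz inequality, followed by (8), give

$$|EV-\theta_1|^2\le\frac{(\Lambda-1)^2}{4\Lambda}\,n\sum_kw_k^2A_{kk}\le b_\Gamma^2E\phi,$$

where $\theta_1$ is the effect in this set. ∎

### A.2 Proof of Lemma 2

All bounds below are uniform over (4). The fourth-moment bound gives $\mathrm{Var}(\bar\phi)=O(1/I)$ and $\mathrm{Var}(\bar V)=O(1/I)$. In both parts, $E\bar\phi$ is bounded away from zero. Thus $\bar\phi/E\bar\phi=1+O_P(I^{-1/2})$.

In part (a), the Lyapunov ratio $\sum_iE(V_i-\theta_i)^4/(\sum_iv_i)^2$ is $O(1/I)$. The central limit theorem and $E\bar\phi\ge I^{-1}\sum_iv_i$ give validity.

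In part (b), Lemma 1 and Jensen's inequality give $|E\bar V-\theta|\le b_\Gamma(E\bar\phi)^{1/2}$. Hence

$$|\bar V-\theta|\le\{b_\Gamma+O_P(I^{-1/2})\}\bar\phi^{1/2},$$

and the coverage probability tends to one. ∎

### A.3 Proof of Lemma 3

Under an explanation, each table entry is observed with probability at least $1/(n\Lambda)$. So the tables have finite fourth moments.

Relabel the subjects of each set uniformly at random. This preserves (1), $\mathbf Y$, $\theta_i$ and $v_i$, and it makes $\pi_i$ uniform and independent of $(\mathbf z_i,\mathbf Y_i,\theta_i)$. Hence i.i.d. draws from any explanation produce exactly the data law of the favorable situation. If $Ev_1>0$, the drawn population satisfies (4) for a suitable $K$ with probability tending to one.

*Part (b).* Under $G$, we have $\theta\to E_G\theta_1$ in probability. A valid interval therefore meets any fixed neighborhood of $E_G\theta_1$ with probability at least $1-\alpha-o(1)$. The same holds for $G'$. Both events depend only on the data, so they occur together with probability at least $1-2\alpha-o(1)$.

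*Part (a).* Assume $E_Gv_1>0$, and let a valid $C_I$ satisfy $P(\sqrt I|C_I|\le\ell)\to1$.

Fix $\varepsilon\in(0,1)$ and draw $\chi\sim\mathrm{Bernoulli}(\varepsilon)$ for each set. If $\chi=0$, draw the set from $G$. If $\chi=1$, draw $(\mathbf z,\mathbf y)\sim P$ and make every row equal to $\mathbf y$. This again explains $P$, and $\chi$ is independent of $O$.

Put $\Delta=V_1-\theta_1$ and $f=E(\Delta\mid O)$. Then $f$ is a function of $(\mathbf z,\mathbf Y)$, and

$$E\Delta=0,\qquad E\Delta^2=(1-\varepsilon)E_Gv_1.$$

Let $\psi(\mathbf z,\mathbf Y)$ be bounded, with mean zero and $J=E\psi^2>0$. Put $\zeta=\chi\psi/\varepsilon$. Then $\zeta$ does not depend on the assignment, $E(\zeta\mid O)=\psi$, and $\zeta\Delta=0$.

For fixed $t$ and large $I$, tilt the law of each set by $1+t\zeta/\sqrt I$. Assignments remain uniform. The likelihood ratio is

$$L_I(t)=\exp\Big\{tI^{-1/2}\sum_i\zeta_i-\tfrac12t^2E\zeta^2+o_P(1)\Big\},$$

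and its second moment is bounded. So events of probability tending to one keep that property under the tilt. Validity then gives

$$\liminf_I E\big[L_I(t)\,1\{\theta\in C_I,\ \sqrt I|C_I|\le\ell\}\big]\ge1-\alpha. \tag{9}$$

Define

$$(S_I,T_I)=I^{-1/2}\sum_i(\psi_i,f_i),\qquad(S_I',T_I')=I^{-1/2}\sum_i(\zeta_i-\psi_i,\ \Delta_i-f_i).$$

Let $U_I=\sqrt I(\bar V-\text{midpoint of }C_I)-T_I$, with $U_I=0$ if there is no midpoint. The event in (9) implies $|T_I'-U_I|\le\ell/2$.

Given the data, the summands of $(S_I',T_I')$ are independent with mean zero. Their average conditional covariance converges by the law of large numbers, and the conditional Lindeberg sum has expectation tending to zero. Hence their conditional law converges in probability to that of a centered normal pair $(S',T')$ with

$$\mathrm{Var}\,S'=E\zeta^2-J,\qquad\mathrm{Var}\,T'=E\Delta^2-Ef^2,\qquad\mathrm{Cov}(S',T')=-E\psi f=:\varrho .$$

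Along a subsequence, $(S_I,U_I,S'_I,T'_I)$ converges in law to $(S,U,S',T')$. Here $U\in[-\infty,\infty]$, $S\sim N(0,J)$, and $(S',T')$ is independent of $(S,U)$.

Apply uniform integrability and the portmanteau theorem to (9), and then the normal tilting formula to $(S',T')$. For every $t$,

$$1-\alpha\le E\big[e^{tS-t^2J/2}\,1\{|T'+t\varrho-U|\le\ell/2\}\big].$$

Integrate over $t\sim N(0,\xi^2)$. Given $S$, the weight $e^{tS-t^2J/2}$ turns this law into a multiple of a normal law with variance $(J+\xi^{-2})^{-1}$. The multiple has expectation one. Under this normal law, $T'+t\varrho$ is normal with variance $\mathrm{Var}\,T'+\varrho^2/(J+\xi^{-2})$.

Among intervals of a given length, a normal law gives most mass to the centered one. Therefore

$$\ell\ge2q\{E\Delta^2-Ef^2+\varrho^2/(J+\xi^{-2})\}^{1/2}.$$

Let $\xi\to\infty$. If $f\ne0$, let $\psi\to f$ in $L^2$. In either case $\ell\ge2q(E\Delta^2)^{1/2}$. Finally let $\varepsilon\to0$. ∎

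### A.4 Proof of Lemma 4

Form the table with $n-1$ rows $\mathbf a$ and one row $\mathbf b$. For $t\in[0,\gamma]$, give the last subject the confounder $t/\gamma$, read as $0$ when $t=0$. Give all other subjects the confounder $0$. The observed vector is $\mathbf a^{[k]}$ with probability

$$p_k(t)=\frac{e^{tz'_k}}{\sum_le^{tz'_l}}.$$

These probabilities depend only on the doses and sum to one. By (i), $\eta$ times the resulting observed law is at most $P$.

Use this table with probability $\eta$. Supply the remaining mass of $P$ by tables with identical rows, which have no variance and no bias. The result explains $P$.

For the special table,

$$v_1=\frac1n\sum_k(x_k-\bar x)^2,\qquad EV_1-\theta_1=\sum_kp_k(t)(x_k-\bar x).$$

Taking $t=0$ gives $G_0$, for which $E_{G_0}\theta_1=E_PV_1$.

Suppose the $x_k$ are not all equal. Since the doses are distinct, $\sum_ke^{tz'_k}(x_k-\bar x)$ is a nonzero analytic function of $t$. It has finitely many zeros in $[0,\gamma]$. By Fubini's theorem and (ii), for some fixed $t$ the bias is nonzero with positive probability.

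Condition the triple on an event of positive probability on which this bias has one strict sign. Property (i) persists with a smaller $\eta$. The construction now gives $G_1$, with $Ev_1>0$ and $E_{G_1}\theta_1\ne E_PV_1$. ∎

### A.5 Proofs of Theorem 1 and Proposition 1

**Upper bounds.** By Lemmas 1 and 2 and the law of large numbers, the limiting length of our interval is a constant times $(E\phi)^{1/2}$. With $s=0$ and $g_k=0$, we have $E\phi\le C(\tau^2+\sigma^2)$ for every $n$.

Let $n\ge d+2$ and $s=d$. Condition 1 gives a constant $L_1$ with

$$|m(z_k;\beta)-m(z_k;\beta')|\le L_1\|\mathbf m_{S_k}(\mathbf z,\beta)-\mathbf m_{S_k}(\mathbf z,\beta')\|.$$

Use the standard Lipschitz extension

$$g_k(\mathbf z,\mathbf y)=\inf_{\beta\in\mathcal B}\{\tau m(z_k;\beta)+L_1\|\mathbf y-\tau\mathbf m_{S_k}(\mathbf z,\beta)\|\}.$$

This function is measurable, is $L_1$-Lipschitz in $\mathbf y$, and has uniformly linear growth. It equals $\tau m(z_k;\beta)$ at $\mathbf y=\tau\mathbf m_{S_k}(\mathbf z,\beta)$. Since $e_k$ is independent of $(\mathbf z,\beta,\mathbf e_{S_k})$,

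$$E[\{Y_k-g_k\}^2\mid\mathbf z]\le\sigma^2(1+dL_1^2).$$

Thus $E\phi\le2\sigma^2(1+dL_1^2)E\|\mathbf w\|^2$.

**Reduction of the lower bounds.** Suppose Lemma 4 applies to the law of $(\mathbf z,\mathbf m)$. Multiply the resulting tables by $\tau$, and add one independent copy of $\sigma\mathbf e$ to all rows. This gives explanations of $P_{\tau,\sigma}$. Their values of $Ev_1$ are multiplied by $\tau^2$, and the difference in $E\theta_1$ is multiplied by $\tau$. Lemma 3 yields $\ell_\Gamma^*\ge c\tau$.

Likewise, suppose Lemma 4 applies to $(\mathbf z,\mathbf e)$. Multiply the tables by $\sigma$, and add to all rows one copy of $\tau\mathbf m$ drawn given $\mathbf z$. This yields $\ell^*_\Gamma\ge c\sigma$.

It remains to verify Lemma 4 for $\mathbf e$ in all cases, and for $\mathbf m$ when $n\le d+1$.

**The noise, and the curves when $n\le d$.** Choose $k_0$ with $w_{k_0}(\mathbf z_0)\ne0$. Take $\mathbf z'=\mathbf z$, and let $\mathbf a$ be $\mathbf e$ or $\mathbf m$. Obtain $\mathbf b$ by redrawing coordinate $k_0$ from its conditional law given $\mathbf z$ and the other coordinates. Then (i) holds with $\eta=1$, and $x_k=0$ for $k\ne k_0$.

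For $\mathbf e$, the redrawn coordinate changes with positive probability, independently of $\mathbf z$. For $\mathbf m$ with $n\le d$, the rank condition implies that $\mathbf m$ has a density on $\mathbb R^n$ given $\mathbf z$. The coordinate then changes almost surely. In both cases (ii) holds, because $w_{k_0}\ne0$ near $\mathbf z_0$.

**The curves when $n=d+1$.** By Condition 1(2), deleting any row of $\dot{\mathbf m}(\mathbf z_0,\beta_0)$ leaves an invertible matrix. So its nonzero left null vector $\boldsymbol\nu$ has no zero coordinate.

Put $\mathbf a_0=\mathbf m(\mathbf z_0,\beta_0)$, and fix a closed ball $\mathcal B_0\subset\mathcal B$ centered at $\beta_0$. The implicit function theorem gives a neighborhood $N$ of $\mathbf z_0$, a cube $\mathcal Q$ centered at $\mathbf a_0$, and continuously differentiable maps $\beta^k(\mathbf z,\mathbf a_{-k})\in\mathcal B_0$ such that

$$\mathbf m_{-k}(\mathbf z,\beta^k)=\mathbf a_{-k}\qquad\text{on }N\times\mathcal Q,\quad k=1,\dots,n.$$

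Let $\mathbf z'$ have the law of $\mathbf z$ conditioned on $N$. Let $\mathbf a$ be independent and uniform on $\mathcal Q$. Set $b_k=m(z'_k;\beta^k)$, so that $\mathbf a^{[k]}=\mathbf m(\mathbf z',\beta^k)$.

Given $\mathbf z'$, the vector $\mathbf a_{-k}$ is uniform on a $d$-dimensional cube. By change of variables, $\beta^k$ has a uniformly bounded density supported in $\mathcal B_0$. The density of $\beta$ is bounded below on $\mathcal B_0$, and $P(\mathbf z\in N)>0$. This proves (i).

For (ii), take $\mathbf z'=\mathbf z_0$ and $\mathbf a=\mathbf a_0+\delta\boldsymbol\nu$. Then $\beta^k-\beta_0=O(\delta)$. Since $\boldsymbol\nu^T\dot{\mathbf m}=0$, we get $\boldsymbol\nu^T(\mathbf a^{[k]}-\mathbf a_0)=o(\delta)$. Therefore

$$x_k=-\delta\|\boldsymbol\nu\|^2\,\frac{w_k}{\nu_k}+o(\delta).$$

Condition 1(3) says that $\mathbf w(\mathbf z_0)$ is not a multiple of $\boldsymbol\nu$. So the $x_k$ are not all equal for small $\delta\ne0$. By continuity this persists on a neighborhood, which has positive probability. This proves Theorem 1. ∎

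**Proposition 1.** Condition 1(3) and continuity give $E\,\mathrm{Var}(\mathbf w^T\mathbf m\mid\mathbf z)>0$. Given the doses, the $V_i$ are independent, and $R$ is positive semidefinite with unit diagonal. Hence

$$I\,ES^2(Q)\ge E\,\mathrm{Var}(V_1\mid\mathbf z)\ge\tau^2E\,\mathrm{Var}(\mathbf w^T\mathbf m\mid\mathbf z).$$

For the intercept-only $Q$, $IS^2(Q)$ is the sample variance of the $V_i$ and converges to $\mathrm{Var}(V_1)$. This proves (a).

For (b), put $c_0=\inf_tE|\mathbf w^T\mathbf m-t|>0$ and $t_*=E(\omega V_1)/E\omega$. Jensen's inequality gives $E|V_1-\theta_0|\ge\tau c_0$. For either sign, the mean of (3) is therefore at most

$$|t_*-\theta_0|E\omega-\tau c_0\min_{\mathcal D}(\omega\kappa).$$

This is negative when $|\theta_0-t_*|\le c\tau$ for a small enough $c$. The tests reject only when the average of (3) is positive. So both values $t_*\pm c\tau$ are retained with probability tending to one. ∎

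### A.6 Proof of Theorem 2

The equation $B=\mathcal L(A)$ is equivalent to $A=n\,\mathrm{diag}(B)-(n-1)B$. Thus (7) maximizes $\mathbf w^T\mathcal L(A)\mathbf w$ over $A\succeq0$ with $\mathcal L(A)\preceq\Sigma$.

The map $\mathcal L$ is self-adjoint and fixes $\mathrm{Id}$. So the stated minimization is the dual program, and suitable multiples of $\mathrm{Id}$ are strictly feasible for both programs. Strict feasibility of both implies that their values agree and are attained (Vandenberghe and Boyd, 1996).

For any table and any feasible $W$, (2) gives

$$E\phi_i\ge\mathrm{tr}\{W\mathcal L(A_i)\}=\mathrm{tr}\{\mathcal L(W)A_i\}\ge\mathrm{tr}\{\mathcal L(\mathbf w\mathbf w^T)A_i\}=v_i .$$

Fix $\delta>0$. At each $\mathbf z$, choose strictly feasible $A$ and $W$ within $\delta$ of the optimum. They remain feasible, and within $3\delta$ of the optimum, on a neighborhood of $\mathbf z$. In particular, $v^*$ is continuous in $\mathbf z$. Compactness gives measurable choices $A(\mathbf z)$ and $W(\mathbf z)$ that take finitely many values and are within $3\delta$ of the optimum everywhere.

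Lemma 2(a) then gives $\ell_1^*\le2q(Ev^*+3\delta)^{1/2}$.

For the lower bound, given $\mathbf z$, independently draw

$$\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\sim N\big(0,\tfrac n{n-1}A\big),\qquad\mathbf y_0\sim N(\boldsymbol\mu,\Sigma-\mathcal L(A)).$$

Let row $j$ of the table be $\mathbf y_0+\boldsymbol\xi_j-\bar{\boldsymbol\xi}$. Under any assignment, the centered part of the observed vector is normal. Its variances are $A_{kk}$ and its covariances are $-A_{kl}/(n-1)$. Its covariance matrix is thus $\mathcal L(A)$, and $\mathbf Y\mid\mathbf z\sim N(\boldsymbol\mu,\Sigma)$.

The expected row covariance is $A$, so $Ev_1\ge Ev^*-3\delta$. Apply Lemma 3(a) and let $\delta\to0$. ∎

### A.7 Proofs of Corollary 1 and Example 3

**Part (a).** The matrix $B=\sigma^2(\mathrm{Id}+\lambda'H)$ has constant diagonal $\sigma^2(1+\lambda'd/n)$. For $\lambda'\ge0$, it satisfies the last constraint in (7) exactly when $\lambda'(n-d-1)\le1$. This gives the lower bounds.

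Clearly $v^*\le\mathbf w^T\Sigma\mathbf w$. For $n\ge d+2$, take $W=t(\mathrm{Id}-H)$ with $t=\|\mathbf w\|^2/(n-d-1)$. Then

$$(n-1)\mathcal L(W-\mathbf w\mathbf w^T)=\{t(n-d)-\|\mathbf w\|^2\}\mathrm{Id}-W+\mathbf w\mathbf w^T=tH+\mathbf w\mathbf w^T\succeq0 .$$

Also $\mathrm{tr}(W\Sigma)=t(n-d)\sigma^2$. Since $WX=0$, no centering is needed in $\phi$.

**Part (b).** The matrix

$$B=\sigma^2\Big\{\mathrm{Id}+\frac{H-\mathrm{diag}(H)}{n-1}\Big\}$$

has diagonal $\sigma^2$ and is at most $\sigma^2\{\mathrm{Id}+H/(n-1)\}$. So it is feasible in (7), and it gives the lower bound.

For the upper bound, let $D=\mathrm{diag}(\mathbf w)$. Let $\tilde H$ project onto the columns of $DX$, and put $\rho=1/(1-2\tilde h)$. Since $\tilde h\ge1/n$, we have $\rho<3<n$. The map

$$\xi_k\mapsto\frac{1-\sum_l\tilde H_{kl}^2\xi_l}{1-2\tilde H_{kk}}$$

sends $[0,\rho]^n$ into itself, because $\sum_l\tilde H_{kl}^2\le\tilde h$ and $\tilde h\rho<1$. By Brouwer's theorem it has a fixed point $\boldsymbol\xi$. Then

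$$F=(\mathrm{Id}-\tilde H)\,\mathrm{diag}(\boldsymbol\xi)\,(\mathrm{Id}-\tilde H)$$

has unit diagonal and satisfies $0\preceq F\preceq\rho\,\mathrm{Id}$.

Take $W=tDFD$ with $t=n/(n-\rho)$. Then $WX=0$, and

$$(n-1)\mathcal L(W-\mathbf w\mathbf w^T)\succeq(nt-n-t\rho)D^2=0.$$

So $v^*\le\mathrm{tr}(W\Sigma)=t\sigma^2\|\mathbf w\|^2$, which is the stated bound. ∎

**Four doses.** Rescale so that $\sigma=1$ and $\mathbf w=(-3,-1,1,3)$, with $\|\mathbf w\|^2=20$. The orthogonal complement of the straight lines is spanned by

$$\mathbf c_2=(1,-1,-1,1),\qquad\mathbf c_3=(-1,3,-3,1).$$

Take $W=15.6\,\mathbf c_2\mathbf c_2^T+3\,\mathbf c_3\mathbf c_3^T$. The matrix $3\mathcal L(W-\mathbf w\mathbf w^T)$ commutes with reversal of the coordinates. Its quadratic form is

- $1.6(3x+13y)^2$ at $(x,y,y,x)$, and
- $100.8x^2+96xy+228.8y^2$ at $(-x,-y,y,x)$.

Both are nonnegative, so $W$ is feasible and $v^*\le\mathrm{tr}\,W=122.4$.

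Conversely, let $\boldsymbol\xi=(13,-3,-3,13)$ and $B=\mathcal L(0.03\,\boldsymbol\xi\boldsymbol\xi^T)$. Then

$$\mathbf c_2^TB\mathbf c_2=4,\qquad\mathbf c_3^TB\mathbf c_3=20,\qquad\mathbf c_2^TB\mathbf c_3=0,\qquad\mathbf w^TB\mathbf w=122.4 .$$

So the quadratic form of $B$ agrees with that of $\mathrm{Id}$ on the span of $\mathbf c_2$ and $\mathbf c_3$. By a Schur complement, for each $\delta\in(0,1)$ we have $(1-\delta)B\preceq\Sigma$ once $\tau$ is large. Hence $v^*/\|\mathbf w\|^2\to122.4/20=153/25$. ∎
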